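# AlphaGrad on Separable Data: A Critical Steepness for Implicit Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** AlphaGrad transforms the gradient $g$ into $\tanh(\alpha g/\|g\|)$, so the steepness $\alpha$ moves it from normalized gradient descent to sign descent. On linearly separable data, each of these endpoints maximizes a margin. We ask which classifier is selected in between, and find a sharp transition. We prove: (1) a necessary and sufficient condition for a continuous, stateless, scale-invariant optimizer to have an initialization-independent limit direction on all separable data; (2) that in dimension $d\ge3$ AlphaGrad meets this condition exactly when $\alpha\le\alpha_d$, where $7<\alpha_d<10$ for every $d$; (3) that for every $\alpha>\alpha_d$ there are three examples on which the loss decreases to zero while a test prediction flips forever, from almost every initialization and with arbitrarily small steps.

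## 1 Introduction

When many classifiers fit the training set, the optimizer decides which one is returned. For linear models on separable data this choice is well understood for steepest descent. Gradient descent and its normalized version maximize the $\ell_2$ margin [2, 3], and sign descent maximizes the $\ell_\infty$ margin [4, 5].

Less is known about optimizers that compose several gradient transformations, since the composition need not be steepest descent in any norm. The closest result, for row-normalized spectral descent, proves convergence in direction under near-isotropy conditions on the data [6]. It does not address arbitrary separable data.

AlphaGrad, proposed by Sane [1], is a particularly simple composition: Euclidean normalization followed by a coordinate-wise $\tanh$. Its guarantees in [1] concern function values and gradient norms, and they improve as $\alpha$ grows. One might expect its limiting classifier to move gradually from the $\ell_2$ solution to the $\ell_\infty$ solution. We show that beyond a critical steepness there need not be a limiting classifier at all.

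The paper makes three contributions.

1. **A general criterion.** A continuous, stateless, scale-invariant optimizer selects a single direction on every separable dataset if and only if it satisfies the weak axiom of revealed preference (Theorem 1).
2. **The critical steepness.** AlphaGrad satisfies this axiom exactly for $\alpha\le\alpha_d$. Here $\alpha_d$ is the unique root of an explicit equation. It lies in $(7,10)$ for all $d\ge3$ and in $(7,8)$ for large $d$ (Theorem 2). In this regime we identify the limit (Theorem 3).
3. **Cycling above it.** For every $\alpha>\alpha_d$, three examples suffice to prevent convergence in direction (Theorem 4). Under the guideline $\alpha\propto\sqrt d$ of [1], two examples suffice to produce two nearly orthogonal limits (Theorem 5).

Section 2 sets up the problem, Section 3 contains the proofs, and Section 4 compares the results with earlier work.

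## 2 AlphaGrad on Separable Data: Mathematical Formulation

Labels are absorbed into the examples $z_1,\dots,z_n\in\mathbb R^d$, where $d\ge2$. The loss is $L(w)=\sum_i e^{-\langle z_i,w\rangle}$. Norms are Euclidean, and scalar functions act on vectors coordinate-wise. An iteration has three parts.

1. **Gradient.** We have $-\nabla L(w)=L(w)z(w)$, where
$$p_i(w)=e^{-\langle z_i,w\rangle}/L(w),\qquad z(w)=\sum_ip_i(w)z_i .$$
2. **Transformation.** An *update map* is a continuous $T:\mathbb R^d\setminus\{0\}\to\mathbb R^d$ with $\langle T(u),u\rangle>0$ and $T(\mu u)=T(u)$ for all $\mu>0$. AlphaGrad uses
$$T_\alpha(u)=\tanh(\alpha u/\|u\|).$$
3. **Step.** We set $w_{t+1}=w_t+\eta_tT(z(w_t))$.

Thus we study AlphaGrad on one tensor, without momentum, and with the stability constant $\epsilon$ of [1] set to zero. The gradient never vanishes on separable data. A fixed $\epsilon>0$ would eventually dominate it and switch off both the normalization and the nonlinearity.

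### 2.1 The Critical Steepness $\alpha_d$

For $x\in\mathbb R^d\setminus\{0\}$, define the vectors
$$X=x\cosh x,\qquad Y=\sinh x,\qquad W=x/\cosh x .$$
Let $Y'$ and $W'$ be the orthogonal projections of $Y$ and $W$ onto $X^\perp$. Put
$$m=\langle Y,W\rangle,\qquad c=\frac{\langle X,Y\rangle}{\|X\|^2},\qquad N=m+c\|x\|^2,\qquad G(x)=\|Y'\|\,\|W'\|-N .$$
Both $m$ and $c$ are positive. Since $\langle X,W\rangle=\|x\|^2$,
$$\langle Y',W'\rangle=m-c\|x\|^2. \tag{1}$$
We define
$$M_d(\alpha)=\max_{\|x\|=\alpha}G(x),\qquad \boxed{\alpha_d=\inf\{\alpha>0:\ M_d(\alpha)\ge0\}.}$$

The function $G$ is unchanged by permuting coordinates, changing their signs, or deleting zero coordinates. By (1), $G<0$ whenever $Y'$ and $W'$ are linearly dependent. In particular, $\alpha_2=\infty$.

We also use the decreasing functions $a(r)=\tanh(r)/r$ and $b(r)=\operatorname{sech}^2r$ of $r>0$. They satisfy $b<a<1$. For $x_i>0$ we have $Y_i=a(x_i)X_i$ and $W_i=b(x_i)X_i$.

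## 3 Convergence Analysis

The following assumptions hold throughout.

**Assumption 1 (Separable Data).** The set $K=\operatorname{conv}\{z_1,\dots,z_n\}$ does not contain $0$.

**Assumption 2 (Step Sizes).** The steps $\eta_t>0$ are bounded, and $s_t=\sum_{k<t}\eta_k\to\infty$.

### 3.1 Convergence for General Update Maps

Call $z^*\in K$ an *equilibrium* if $\langle T(z^*),z-z^*\rangle\ge0$ for all $z\in K$. One exists, by Brouwer's theorem applied to $z\mapsto\operatorname{proj}_K(z-T(z))$.

We say that $T$ satisfies the *weak axiom* if, whenever $0\notin[u,v]$, the inequalities
$$\langle T(u),v-u\rangle\ge0,\qquad\langle T(v),u-v\rangle\ge0 \tag{2}$$
together imply that $T(u)$ and $T(v)$ have the same direction.

**Lemma 1 (Two Examples).** *Let the dataset be $\{u,v\}$ with $u\ne v$.*

*(a) If $\langle T(u),v-u\rangle>0$, then $w_t/s_t\to T(u)$ whenever $\langle v-u,w_0\rangle$ is large enough.*

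*(b) If $z$ lies in the open segment and $\langle T(z),v-u\rangle=0$, then $w_t/s_t\to T(z)$ for some $w_0$.*

*Proof.* The point $z(w)$ depends only on $q=\langle v-u,w\rangle$. It ranges over the open segment and tends to $u$ as $q\to\infty$. In (a), once $q$ is large, each step increases it by at least a fixed positive multiple of $\eta_t$. Hence $z(w_t)\to u$. In (b), choose $w_0$ with $z(w_0)=z$. Then $q$ stays constant. ∎

**Theorem 1 (Criterion for a Unique Limit Direction).** *Let $T$ be an update map.*

*(a) Suppose that $T$ satisfies the weak axiom and $\eta_t\to0$. For every dataset, every $w_0$ and every equilibrium $z^*$, we have $w_t/\|w_t\|\to T(z^*)/\|T(z^*)\|$.*

*(b) If $T$ violates the weak axiom, there is a two-point dataset on which two initializations give different limit directions.*

*Proof.* (a) Put $v^*=T(z^*)$ and $g(z)=\langle T(z),z-z^*\rangle$. If $z\in K$ and $g(z)\le0$, the weak axiom makes $T(z)$ a positive multiple of $v^*$, and so $g(z)=0$. Thus $g\ge0$ on $K$. By compactness, for each $\delta>0$ there is $C_\delta$ such that
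$$\Big\|T(z)-\|T(z)\|\frac{v^*}{\|v^*\|}\Big\|\le\delta+C_\delta\, g(z)\qquad(z\in K). \tag{3}$$

The potential $\mathcal V(w)=\log L(w)+\langle z^*,w\rangle$ is nonnegative, because $z^*\in K$. Write $z=z(w)$, and use $e^{-r}\le1-r+r^2$ for $|r|\le1$. For all sufficiently small $\eta$,
$$\mathcal V(w+\eta T(z))-\mathcal V(w)=\log\sum_ip_ie^{-\eta\langle z_i-z^*,T(z)\rangle}\le-\eta g(z)+\eta^2\sum_ip_i\langle z_i-z^*,T(z)\rangle^2. \tag{4}$$
Summing gives $\sum_{k<t}\eta_kg(z(w_k))=o(s_t)$. By (3),
$$w_t=\Big(\sum_{k<t}\eta_k\|T(z(w_k))\|\Big)\frac{v^*}{\|v^*\|}+o(s_t).$$
The claim follows because $\|T\|$ is bounded away from zero.

(b) Take $u,v$ that violate the axiom. Prolong the segment slightly past each endpoint at which (2) holds with equality. Use the endpoints of the resulting segment as the dataset. Lemma 1 gives both $T(u)$ and $T(v)$ as limits of $w_t/s_t$. ∎

### 3.2 Locating the Critical Steepness

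#### 3.2.1 Key Lemmas

For $\|x\|=\alpha$, consider the bilinear form $B_x(h,k)=\langle h,DT_\alpha(x)k\rangle$ on the hyperplane $T_\alpha(x)^\perp$.

**Lemma 2 (Local Form).** *If $G(x)<0$, then $B_x(h,h)>0$ for all $h\neq0$. If $G(x)>0$, there is a plane in $T_\alpha(x)^\perp$ on which $B_x$ has positive determinant and $B_x(h,h)$ takes both signs.*

*Proof.* We have $DT_\alpha(x)=\operatorname{diag}(\operatorname{sech}^2x)P$, where $P$ is the orthogonal projection onto $x^\perp$. Every $h\perp\tanh x$ satisfies $h=Ph-\langle Ph,\tanh x\rangle x/m$. Hence $h\mapsto Ph/\cosh x$ is an isomorphism from $T_\alpha(x)^\perp$ onto $X^\perp$. If $\xi,\zeta$ are the images of $h,k$, then
$$B_x(h,k)=\langle\xi,\zeta\rangle-\frac{\langle\xi,Y'\rangle\langle\zeta,W'\rangle}{m}. \tag{5}$$
For a unit vector $\xi$, (1) gives
$$\langle\xi,Y'\rangle\langle\xi,W'\rangle\le\tfrac12\big(\langle Y',W'\rangle+\|Y'\|\|W'\|\big)=m+\tfrac12G(x).$$
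This proves the first claim.

If $G(x)>0$, then $Y'$ and $W'$ span a plane. Their bisector attains equality above, so the form is negative there. It is positive at any nonzero $\xi\perp Y'$. Its determinant on this plane is $1-\langle Y',W'\rangle/m=c\alpha^2/m>0$. ∎

**Lemma 3 (Separable Upper Bound).** *For $\rho>0$ and $\lambda\in\mathbb R$, let $H=\|Y+\rho W-\lambda X\|^2-4\rho m$. When all $x_i>0$, we have $H=\sum_i\chi(x_i)$, where*
$$\chi(r)=(\sinh r-\lambda r\cosh r)^2+r^2\big(\rho^2b(r)-2\rho a(r)-2\rho\lambda\big).$$
*Always $H\ge2\rho G(x)$. If $Y',W'\neq0$, equality holds for $\rho=\|Y'\|/\|W'\|$ and $\lambda=c+\rho\|x\|^2/\|X\|^2$.*

*Proof.* Expanding the square gives the sum. The stated $\lambda$ minimizes $H$. By (1), the minimum is $\|Y'\|^2+\rho^2\|W'\|^2-2\rho N$. Now apply the AM–GM inequality. ∎

The decimal bounds below are evaluations of elementary functions, rounded in the safe direction.

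**Lemma 4 (Small Steepness).** *In every dimension, $G(x)<0$ for $0<\|x\|\le7$.*

*Proof.* Assume that all $x_i>0$, and let $y=x_1$ be the largest. We show that $H<0$ for $\lambda=a(y)$, with $\rho=2$ if $y\le5$ and $\rho=5/2$ otherwise. First,
$$\chi(y)=-y^2\big(4\rho a(y)-\rho^2b(y)\big)<0 .$$
This settles the case $y=7$. Each other coordinate $r$ is at most $\bar r=\min(y,\sqrt{49-y^2})$. Since $r/y\le a(y)/a(r)\le1$,
$$0\le\sinh r-\lambda r\cosh r\le rf_y(r),\qquad f_y(r):=(1/r-1/y)\sinh r.$$
The squares of these coordinates sum to at most $49-y^2$. It therefore suffices to show that $\kappa<\kappa_0$, where
$$\kappa=\sup_{0<r\le\bar r}\big[f_y(r)^2+\rho^2b(r)-2\rho a(r)\big],\qquad \kappa_0=2\rho a(y)+\frac{|\chi(y)|}{49-y^2}.$$

*The range $r\le2$.* By convexity, $\sinh(r)/r\le1+0.41r$. For $y\le5$ we get $f_y^2\le1.29$, while $4b-4a\le0$. For $5<y<7$ we get $f_y^2\le1.69$, while $6.25b-5a\le1.25$. So the bracket is at most $1.29$ and $2.94$, respectively.

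*The range $r\ge2$.* Here $a/b=\sinh(2r)/(2r)>1+2.5r$, which makes $2\rho a-\rho^2b$ decreasing. Evaluating at $5$ and $\sqrt{24}$ shows that, on $[2,\bar r]$, it exceeds $0.79$ if $y\le5$ and exceeds $1$ if $y>5$.

If $y\le y_2$, then $f_y(r)\le F(r):=\frac12e^r(1/r-1/y_2)$. For $y_2\ge5$, the function $F$ increases from $r=2$ to $r=(y_2+\sqrt{y_2^2-4y_2})/2$ and decreases afterwards. Thus one evaluation bounds $F$ for all $y\in(y_1,y_2]$ and $2\le r\le\sqrt{49-y_1^2}$.

*The value of $\kappa_0$.* For $y\le2$ we have $\kappa_0\ge4a(2)>1.9$. For $2\le y\le5$,
$$\kappa_0\ge\frac{196\tanh y}{y(49-y^2)}>1.43 .$$
For $5\le y_1<y\le y_2$ we have $\kappa_0\ge4.99/y_2+9.99y_1/(49-y_1^2)$.

These estimates give the following table, in which $\kappa<\kappa_0$ in every row.

| Range of $y$ | $F^2$ at most | $\kappa$ at most | $\kappa_0$ at least |
|---|---|---|---|
| $(0,5]$ | 2.03 | 1.29 | 1.43 |
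| $(5,5.5]$ | 3.53 | 2.94 | 2.98 |
| $(5.5,5.75]$ | 4.70 | 3.70 | 3.79 |
| $(5.75,6]$ | 5.18 | 4.18 | 4.43 |
| $(6,7)$ | 6.13 | 5.13 | 5.32 |

∎

**Lemma 5 (Large Steepness).** *We have $M_3(\alpha)>0$ for all $\alpha\ge9.92$. Also, $M_d(\sqrt{63.75})>0$ for all large $d$.*

*Proof.* Projecting $Y$ onto $(-X_2,X_1,0,\dots,0)\in X^\perp$ gives
$$\|Y'\|\ge\frac{\sinh x_2-a(x_1)X_2}{\sqrt{1+X_2^2/X_1^2}}. \tag{6}$$

Take $x=(r+2,r,1)$ with $r\ge5.9$. The norms of these vectors cover $[9.92,\infty)$. We have $\cosh r/\cosh(r+2)<1/7$, and the numerator in (6) is at least $e^r/(r+2)-e^{-r}$. Hence $\|Y'\|>0.98e^r/(r+2)$.

Since $\|x\|^2/\|X\|^2<10^{-5}$, the third coordinate of $W'$ exceeds $0.64$. Moreover, $m<2r+3$ and $c\le\|Y\|/X_1<1.011/(r+2)$. Therefore
$$\|Y'\|\|W'\|>\frac{0.627\,e^r}{r+2},\qquad N<4.03r+3.65 .$$
At $r=5.9$ the first bound exceeds $28.9$ and the second is below $27.5$. Their ratio increases with $r$.

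For the second claim, take $x=(6,4.5,\beta,\dots,\beta)$ with $(d-2)\beta^2=7.5$. Then (6) gives $\|Y'\|>11$. For large $d$ we have $\|W'\|>2.7$, $m<18$ and $c<0.17$. So $\|Y'\|\|W'\|>29.7$ and $N<29$. ∎

The next lemma makes the transition sharp.

**Lemma 6 (Outward Crossing).** *If $G(x)=0$ and $\|x\|\le9.92$, then $x_i\,\partial_iG(x)>0$ for some $i$.*

*Proof.* We may assume that all $x_i>0$. Since $Y',W'\ne0$, the function $G$ is smooth near $x$. Choose $\rho,\lambda$ that give equality in Lemma 3. Then $(x,\rho,\lambda)$ minimizes $H-2\rho G$, so
$$\partial_iG=\chi'(x_i)/(2\rho),\qquad H=\partial_\rho H=\partial_\lambda H=0 .$$
At a coordinate $r=x_i$, write $W$ for $W_i$, and put $U=\sinh r$, $V=\rho W$, $Z=\lambda r\cosh r$ and $\tau=r\tanh r$. Then $\chi=E_U+E_V+E_Z$, where
$$E_U=U(U-V-Z),\qquad E_V=V(V-U-Z),\qquad E_Z=Z(Z-U-V).$$
The three equations for $H$ say that each of $E_U,E_V,E_Z$ sums to zero over the coordinates.

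*Bounds on the parameters.* Since $c$ is a weighted mean of the $a(x_i)$, we have $\lambda>c\ge a(9.92)>0.1$.

Some coordinate has $E_V\ge0$, that is, $\rho b\ge a+\lambda$. Hence $\rho\ge1+\lambda>1.1$.

Some coordinate has $E_U\ge0$, that is, $a\ge\rho b+\lambda$. Hence $\lambda\le(a-b)/(1+b)<2/5$. With $y=2r$, this last inequality follows from the Taylor expansion
$$8+\cosh y-\frac{5\sinh y}{y}\ge4-\frac{y^2}{3}+\frac{y^6}{2520}>0 .$$

*Choice of coordinate.* Pick a coordinate at which
$$\ell:=E_U+2E_Z=(U-Z)(U-2Z)-V(U+2Z)\ge0 .$$
There, either $U>2Z$ or $U<Z$. The operator $r\,d/dr$ sends $U,V,Z$ to $\tau U+W$, $(1-\tau)V$, $(1+\tau)Z$. Therefore
$$\tfrac12r\chi'(r)=\ell+(U-V-Z)\big[(\tau-1)(U+V-Z)+W\big]. \tag{7}$$
We show that the product in (7) is positive.

*Case $U>2Z$.* Put $\zeta=Z/U=\lambda/a\in(0.1,0.5)$. Then $\ell\ge0$ gives
$$\frac VU\le\frac{(1-\zeta)(1-2\zeta)}{1+2\zeta}<\min(0.6,\,1-\zeta).$$
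So $U-V-Z>0$ and $0<U+V-Z<1.5U$. If $\tau\ge1$, the bracket is positive.

If $\tau<1$, then $r<1.2$. Also $2r/\sinh 2r=W/U<0.6/1.1$, which forces $r>1$. Thus $\tau>0.76$ and $W>0.43U$. The bracket then exceeds $(0.43-0.24\cdot1.5)U>0$.

*Case $U<Z$.* Now $a(r)<\lambda<0.4$. Hence $r>2.4$, $\tau>2$ and $W<U/10$. Put $\Delta=Z-U-V$. The inequality $\ell\ge0$ reads
$$\Delta(2Z-U)=\Delta(U+2V+2\Delta)\ge2UV ,$$
so $\Delta>0$. If $\Delta\le W$, then $W<V$ and $W<U/10$ would make the left side less than $1.4UV$. Hence $\Delta>W$, and both factors of the product in (7) are negative. ∎

#### 3.2.2 Threshold Theorem

**Theorem 2 (Critical Steepness).** *For $d\ge3$, the function $M_d$ is negative on $(0,\alpha_d)$ and positive on $(\alpha_d,\infty)$. Moreover, $7<\alpha_{d+1}\le\alpha_d<9.92$, and $\alpha_d<8$ for all large $d$.*

*Proof.* The function $M_d$ is continuous, and $M_{d+1}\ge M_d$. By Lemmas 4 and 5, it has a zero, and all its zeros lie in $(7,9.92)$.

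Let $\alpha$ be a zero. At each maximizer of $G$ on the sphere of radius $\alpha$ we have $\nabla G(x)=\mu x$, and Lemma 6 gives $\mu>0$. So the radial derivative of $G$ is positive on a neighborhood of the compact set of maximizers. On the rest of the sphere, $G$ is negative and bounded away from zero.

Hence $M_d$ is negative just to the left of $\alpha$ and positive just to the right. A continuous function that crosses upward at every zero has at most one zero. The remaining claims follow from $M_{d+1}\ge M_d$ and Lemma 5. ∎

### 3.3 Convergence up to the Critical Steepness

From now on $T=T_\alpha$. For $v\in[-1,1]^d$, let
$$\Psi(v)=\tfrac12\sum_j\big[(1+v_j)\log(1+v_j)+(1-v_j)\log(1-v_j)\big].$$

**Theorem 3 (Implicit Bias for $\alpha\le\alpha_d$).** *Let $0<\alpha\le\alpha_d$. Every dataset has a unique equilibrium $z^*$. Put $v^*=T_\alpha(z^*)$.*

*(a) If $\eta_t\to0$, then $w_t/\|w_t\|\to v^*/\|v^*\|$ from every $w_0$.*

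*(b) If $\alpha<\alpha_d$, there is $\bar\eta>0$, depending only on $\alpha$ and the data, such that $\|w_t/s_t-v^*\|=O(s_t^{-1/2})$ from every $w_0$ whenever $\eta_t\le\bar\eta$ for all large $t$. This includes constant steps.*

*(c) The vector $v^*$ is the unique maximizer of $\min_i\langle z_i,v\rangle$ subject to $\Psi(v)\le\Psi(v^*)$.*

*Proof.* We first show that, for $u\ne v$ with $0\notin[u,v]$,
$$\langle T(u),v-u\rangle\ge0\quad\Longrightarrow\quad\langle T(v),v-u\rangle>0. \tag{8}$$
Write $\varphi(r)=\langle T(u+r(v-u)),v-u\rangle$.

Suppose that $\alpha<\alpha_d$, and let $K$ be any compact convex set that avoids $0$. By Lemma 2 and homogeneity, $\langle h,DT(z)h\rangle>0$ for all nonzero $h\perp T(z)$. By compactness, there are $\mu,C_0>0$ such that
$$\langle h,DT(z)h\rangle\ge\mu\|h\|^2-C_0\|h\|\,|\langle h,T(z)\rangle|\qquad(z\in K,\ h\in\mathbb R^d).$$
For $u,v\in K$ this gives $\varphi'\ge\mu\|v-u\|^2-C_1|\varphi|$, with $C_1=C_0\operatorname{diam}K$. If $\varphi(0)\ge0$, then $\varphi$ cannot become negative, and integration yields
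$$\langle T(v),v-u\rangle\ge e^{-C_1}\big(\langle T(u),v-u\rangle+\mu\|v-u\|^2\big). \tag{9}$$
Taking $K=[u,v]$ proves (8).

Now suppose that $\alpha=\alpha_d$. The hypothesis of (8) gives $\langle T(u),v\rangle>0$, and hence $\langle T(u),(1+\delta)v-u\rangle>0$ for $\delta>0$. This inequality persists for slightly smaller $\alpha$. Apply (8) there, then let $\alpha\uparrow\alpha_d$ and $\delta\downarrow0$. We obtain (8) with a non-strict conclusion.

Suppose that this conclusion holds with equality. Applying the non-strict implication to subsegments from both ends gives $\varphi=0$ on $[0,1]$. The line through $u$ and $v$ then misses the origin, since $\langle T(u),u\rangle>0$. So $\varphi$ is analytic on $\mathbb R$ and vanishes identically. But $\varphi(r)\to\langle T(v-u),v-u\rangle>0$ as $r\to\infty$. This contradiction proves (8).

Property (8) implies the weak axiom and the uniqueness of $z^*$. Theorem 1 then gives (a).

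For (b), note that the numbers $\langle z_i-z^*,v^*\rangle$ are nonnegative and that $T$ is Lipschitz on $K$. With $z=z(w)$, these facts and (9) give constants $C_2,C_3$ such that
$$\sum_ip_i\langle z_i-z^*,T(z)\rangle^2\le C_2\big(\langle z-z^*,v^*\rangle+\|z-z^*\|^2\big)\le C_3\,g(z).$$
By (4), each sufficiently small step decreases $\mathcal V$ by at least $\eta_tg(z(w_t))/2$. Using (9) again, we get $\sum_t\eta_t\|z(w_t)-z^*\|^2<\infty$. Cauchy–Schwarz now gives $\|w_t-w_0-s_tv^*\|=O(\sqrt{s_t})$.

For (c), we have $\nabla\Psi(v^*)=\operatorname{artanh}v^*=\alpha z^*/\|z^*\|$. By strict convexity, every other feasible $v$ satisfies
$$\min_i\langle z_i,v\rangle\le\langle z^*,v\rangle<\langle z^*,v^*\rangle=\min_i\langle z_i,v^*\rangle. \qquad ∎$$

*Remark on Margins:* The level $\Psi(v^*)$ depends on the data. For $d\ge3$, no fixed norm describes the limit, even on one-point datasets $\{z\}$, where the limit is $T_\alpha(z)$.

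Indeed, for such a norm a rescaling of $T_\alpha$ would be a continuous subgradient of the dual norm, and hence its gradient. The dual spheres would have the smooth normal field $T_\alpha$, so $B_x$ would be symmetric. By (5), $X,Y,W$ would be dependent, and the points $(a(x_i),b(x_i))$ would be collinear. Take $x=(\sqrt{\alpha^2-5\delta^2},\delta,2\delta)$, padded with zeros, and let $\delta\to0$. This gives $b(\alpha)=3a(\alpha)-2$, or $3\sinh(y)/y=2+\cosh y$ with $y=2\alpha$. Comparing Taylor coefficients shows that this is false.

### 3.4 Non-Convergence above the Critical Steepness

**Theorem 4 (Cycling for $\alpha>\alpha_d$).** *Let $d\ge3$ and $\alpha>\alpha_d$. There are separable examples $z_1,z_2,z_3\in\mathbb R^d$ and an affine subspace of codimension two with the following property. For every $w_0$ outside this subspace and all steps satisfying Assumption 2, the loss decreases strictly to zero, and*
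$$\liminf_{t\to\infty}\frac{\langle z_1-z_2,w_t\rangle}{\|w_t\|}<0<\limsup_{t\to\infty}\frac{\langle z_1-z_2,w_t\rangle}{\|w_t\|}.$$
*Thus $w_t$ has no limit direction, and the label predicted for the test point $z_1-z_2$ changes infinitely often.*

*Proof.* We arrange for the weights of the three examples to follow an unstable rock–paper–scissors game.

**Step 1: A normal form.** By Theorem 2, there is $u$ with $\|u\|=\alpha$ and $G(u)>0$. Let $\Pi$ be the plane from Lemma 2. For a basis $k_1,k_2$ of $\Pi$, write $B_{ij}=B_u(k_i,k_j)$.

Since the quadratic form is indefinite, we can choose the basis with $B_{11}=B_{22}=0$. The determinant is positive, so $B_{12}B_{21}<0$. After swapping and rescaling the vectors, $B_{21}=-6$ and $B_{12}\ge6$.

Move both vectors slightly into the cone where the form is negative, rescaling to keep $B_{21}=-6$. Then replace $(k_1,k_2)$ by $(\mu k_1,k_2/\mu)$ for a suitable $\mu>0$. We obtain
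$$(B_{ij})=\begin{pmatrix}-2\sigma&\omega\\-6&-\sigma\omega\end{pmatrix},\qquad\omega>2,\quad0<\sigma\le\tfrac1{10}.$$

Write $\omega=2+4\beta$ and $S=\operatorname{diag}(1,1,\beta)$. Define the skew matrix $R$ by $(Ry)_j=y_{j+1}-y_{j+2}$, with indices modulo 3. Put $A=(R-\sigma I)S$. For the basis $f_1=(1,-1,0)$, $f_2=(1,1,-2)$ of $\mathbf 1^\perp$, direct multiplication gives $f_i^\top Af_j=B_{ij}$.

**Step 2: The data.** Let $\pi$ be the probability vector proportional to $S^{-1}\mathbf 1$. Define the linear map $\Lambda:\mathbb R^3\to\Pi$ by $\Lambda f_j=k_j$ and $\Lambda\pi=0$. Set $z_i=u+\delta\Lambda e_i$.

For small $\delta>0$, all the products $\langle z_i,T(z)\rangle$ with $z\in K$ exceed a positive constant. So the data are separable, and the loss decreases strictly to zero.

Let $r\in\mathbf 1^\perp$ be the vector $(\log S_{ii}-\langle z_i,w\rangle)_i$ with its mean subtracted. Put
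$$y=\operatorname{softmax}(r)=Sp/\langle\mathbf 1,Sp\rangle,\qquad\bar y=\mathbf 1/3 .$$
We have $z(w)=u+\delta\Lambda(p-\pi)$ and $\Pi\perp T(u)$. For unit $f\perp\mathbf 1$, Taylor's theorem gives
$$\langle f,r_{t+1}-r_t\rangle=-\eta_t\delta^2\big[f^\top A(p_t-\pi)+O(\delta\|p_t-\pi\|^2)\big].$$
Moreover,
$$f^\top A(p-\pi)=\langle\mathbf 1,Sp\rangle f^\top(R-\sigma I)(y-\bar y),\qquad\|p-\pi\|=O(\|y-\bar y\|).$$
Fixing $\delta$ small enough, we get
$$r_{t+1}=r_t+\gamma_t\big[(\sigma I-R)(y_t-\bar y)+\nu_t\big],\qquad\|\nu_t\|\le\tfrac\sigma2\|y_t-\bar y\|. \tag{10}$$
Here $\gamma_t=\eta_t\delta^2\langle\mathbf 1,Sp_t\rangle$ is bounded, and $\gamma_t\ge\gamma\eta_t$ for a constant $\gamma>0$.

**Step 3: The margins spread apart.** The function $\Phi(r)=\log\sum_ie^{r_i}$ is convex, with gradient $y$. Since $R$ is skew, (10) gives
$$\Phi(r_{t+1})\ge\Phi(r_t)+\tfrac12\sigma\gamma_t\|y_t-\bar y\|^2 .$$
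The exceptional subspace is $\{w:r=0\}$. Outside it, $\Phi(r_t)\ge\Phi(r_0)>\Phi(0)$, so $y_t$ stays away from $\bar y$. Hence $\Phi(r_t)$ grows at least linearly in $s_t$.

From here on, subscripts on $r$ and $y$ denote coordinates at the current time $t$. We have shown that there is $\theta\in(0,\gamma/4]$ such that, for all large $t$,
$$\max_ir_i-\min_ir_i\ge3\theta s_t. \tag{11}$$

**Step 4: The margins rotate.** Put $q_j=r_{j+1}-r_j$. By (10), one step changes $q_j$ by $\gamma_t(1-3y_{j+2})$, up to an error of at most $2\sigma\gamma_t\le\gamma_t/5$. We use two facts, valid for large $t$.

(i) If $y_{j+2}\le1/10$, then $q_j$ increases by at least $2\theta\eta_t$. If $y_{j+2}\ge2/3$, it decreases by at least that amount.

(ii) Let $i,j,k$ be distinct, with $r_i-r_j\le\theta s_t$ and $r_j-r_k\le\theta s_t$. Then (11) forces $r_k-r_i\ge2\theta s_t$, so $y_i\le e^{-2\theta s_t}$.

We claim that each $q_j$ exceeds $\theta s_t$ infinitely often. Both facts are cyclically symmetric, so take $j=1$ and suppose that $r_2-r_1\le\theta s_t$ for all large $t$. Whenever $q_3=r_1-r_3\le\theta s_t$, fact (ii) makes $y_2$ small, and fact (i) makes $q_3-\theta s_t$ increase. Since the steps are bounded, $q_3-\theta s_t$ is bounded below. Thus $y_3\to0$. By (i), $q_1\ge2\theta s_t-O(1)$, a contradiction.

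We also claim that $q_1<-\theta s_t$ infinitely often. Suppose instead that $r_1-r_2\le\theta s_t$ for all large $t$. By the first claim, $q_2=r_3-r_2\ge0$ at some arbitrarily late time. Whenever $q_2\ge0$, fact (ii) makes $y_1$ small, and fact (i) increases $q_2$. So $q_2\to\infty$ and $y_3\to1$. By (i), $q_1\le-2\theta s_t+O(1)$, a contradiction.

Finally, $q_1=\langle z_1-z_2,w_t\rangle$ and $\|w_t\|\le\|w_0\|+\sqrt d\,s_t$. ∎

*Remark on Robustness:* Consider initializations with $\Phi(r)\ge\Phi(0)+1$. On this set $\|y-\bar y\|$ is uniformly positive, so Steps 3 and 4 tolerate a small additive error in $\nu_t$. Cycling therefore persists under small perturbations of the three examples. It also persists for the logistic loss if the initial margins are large, because the normalized logistic weights differ from $p(w)$ by $O(e^{-\min_i\langle z_i,w\rangle})$.

The examples in Theorem 4 are close together, so the oscillation may be small in angle. At the steepness suggested by the guideline in [1], the loss of uniqueness is large.

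**Theorem 5 (Nearly Orthogonal Limits).** *Fix $\kappa>0$, and let $\alpha=\kappa\sqrt d$. For all large $d$, there is a two-point dataset on which AlphaGrad has two limit directions, each attracting a half-space of initializations. The angle between them tends to $90^\circ$ as $d\to\infty$.*

*Proof.* Let $k=\lfloor\alpha^{7/8}\rfloor$ and $l=d-k-1$. Choose $\beta>0$ with $\beta^2l=\alpha^{-5/4}$, and take
$$u=\big(1,\ \tfrac1k\mathbf 1_k,\ 2\beta\mathbf 1_l\big),\qquad v=\big(0,\ \tfrac3k\mathbf 1_k,\ \beta\mathbf 1_l\big).$$
Then $\|u\|\sim1$, $\|v\|\sim3/\sqrt k$, $\alpha/k\to\infty$ and $\alpha\beta\sqrt k\to0$. Up to factors $1+o(1)$, the entries in the three blocks of $T(u)$ are $1,\,1,\,2\alpha\beta$. Those of $T(v)$ are $0,\,1,\,\alpha\beta\sqrt k/3$. Consequently,
$$\langle T(u),v-u\rangle\to1,\qquad\langle T(v),u-v\rangle\sim\tfrac13\alpha^{-1/4}\sqrt k\to\infty .$$
So Lemma 1(a) applies at both endpoints.

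In each of $T(u)$ and $T(v)$, the second block has squared norm asymptotic to $k$. The third blocks have squared norms asymptotic to $4\alpha^{3/4}\ll k$ and $k\alpha^{3/4}/9\gg k$, respectively. Thus $T(u)$ concentrates on the second block and $T(v)$ on the third. ∎

### 3.5 Discussion of the Results

Theorems 3 and 4 together cover every $\alpha>0$. In the plane AlphaGrad always selects a single direction, while in dimension three or more it does so on all datasets exactly when $\alpha\le\alpha_d$.

The range $\alpha\in[1,5]$ mentioned in the theoretical discussion of [1] is subcritical in every dimension. The guideline $\alpha=\kappa\sqrt d$ with $\kappa\ge1$ is supercritical once $d\ge100$. The values used in the experiments of [1], from 93 to 457, are also supercritical. A decreasing training loss does not rule out the failure, since every training margin in Theorem 4 increases at every step.

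## 4 Related Work

### 4.1 Comparison with Existing Results

**Steepest and mirror descent [2–5, 7].** These methods maximize the margin in a norm fixed by the algorithm. *Difference:* Theorem 1 needs no underlying norm, and its condition is also necessary. It covers subcritical AlphaGrad, whose limit no fixed norm describes when $d\ge3$.

**Row-normalized spectral descent [6].** Braun, Hashimoto and Imaizumi characterize the limit of this method by a variational inequality and show that it has no norm-based max-margin description. They prove convergence through strong monotonicity and a Kullback–Leibler potential, in the primal–dual tradition of [8]. Our equilibrium condition is the same variational inequality, and $\mathcal V$ is a Kullback–Leibler potential up to a constant. *Difference:* Their theorem concerns one map, under near-isotropy conditions and with vanishing steps. We determine which continuous maps give a unique limit on all separable data. For AlphaGrad we also treat constant steps and show what happens when the condition fails.

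**Other saturating updates [9, 10].** Smoothed sign descent with an annealed stability constant selects a point on a barrier path [9], an earlier result in the spirit of Theorem 3(c). Muon with finitely many Newton–Schulz steps can select directions that maximize neither the Frobenius nor the spectral margin [10]. *Difference:* Our subject is whether a single limit exists, and the exact steepness at which this stops being guaranteed.

**Non-convergence and non-uniqueness [4, 11, 12].** Gradient descent can diverge or cycle with large steps [11, 12]. The limit of AdaGrad, which has memory, can depend on the initialization [4]. *Difference:* Theorem 4 concerns a stateless method on separable data, with arbitrarily small steps and a decreasing loss.

### 4.2 Origins of the Tools

The weak axiom is due to Samuelson [13], and (8) is the strict form of Karamardian's pseudomonotonicity [14]. Testing such conditions on the Jacobian restricted to a hyperplane is classical [15]. Gale [16] showed that the weak axiom does not imply utility maximization in three dimensions, which parallels the Remark on Margins.

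The rescaling by $S$ and the Lyapunov function $\Phi$ are adapted from the theory of rock–paper–scissors replicator dynamics [17]. Non-convergent time averages in such games were analyzed by Gaunersdorfer and Hofbauer [18]. The new step in Theorem 4 is to realize an unstable game inside AlphaGrad at every supercritical steepness.

## 5 Final Remarks

AlphaGrad lies between two margin maximizers, yet it is guaranteed to select a classifier only up to a steepness that stays below 10 in all dimensions $d\ge3$. We have characterized this threshold exactly, but have only bracketed its numerical value. The failures above it are worst-case statements about full-batch linear classification, and they do not explain the reinforcement learning results of [1]. It remains open how often they occur on random data, and whether momentum moves the threshold.
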